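# When Does Weight Decay Bound the Global Model? A Threshold at $L/3$ for FedNAR and FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNAR clips the sum of the gradient and the weight decay term, and its existing analysis allows the norm of the global model to grow linearly. We ask whether a fixed weight decay coefficient $w$ keeps this norm bounded when the client losses are nonnegative, $L$-smooth and boundedly heterogeneous. The answer depends on $L/w$ and on the dimension $d$. With exact gradients, the model stays bounded if $d\le2$ or $w\ge L/3$. For every $w<L/3$ and all large $d$, there are losses on which it escapes to infinity like $\sqrt t$, while the training loss grows like $t$. These rates are the worst possible. Escape occurs under arbitrarily small heterogeneity and step sizes, and it also affects plain FedAvg with two local steps. The critical value of $L/w$ is finite exactly when $d\ge3$, and it then equals $3+e^{-\Theta(d)}$. The cause is a failure of Sard's theorem at infinity.

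## 1 Introduction

Weight decay is expected to keep the weights small. For gradient descent on a nonnegative loss $F$, this takes one line to prove: the regularized loss $G=F+\frac w2\|\cdot\|^2$ decreases along the iterates, and its sublevel sets are bounded. In federated learning (FL), local updates and clipping bias the aggregated step, so $G$ can increase.

Li et al. [1] observed that FL is unusually sensitive to weight decay. They proposed FedNAR, which moves the decay term inside the clipping operation. Their analysis first bounds the norm of the global model linearly in the number of rounds, and then offsets this growth by shrinking the decay exponentially. They also report that the norm keeps increasing in their experiments. This leaves a basic question open:

*If weight decay is kept at a fixed strength, does it bound the global model?*

One expects that it does, since the bias is bounded while the pull $wx$ grows with the model. We show that this expectation is wrong. The loss can cancel the pull along an infinite corridor, and client heterogeneity can carry the model up that corridor.

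**Our contributions.**

- We improve the linear bound of [1] to $\mathbb E\|x^t\|^2=O(t)$ for fixed $w$, and show that this order is attained.
- We prove boundedness in dimensions one and two for every $w>0$, and in every dimension for $w\ge L/3$. Under gradient noise, the norm is $O(\log t)$ in these cases.
- We construct losses on which FedNAR and FedAvg diverge. They exist in dimension three, and they show that $L/3$ is optimal.
- We prove that the threshold in dimension $d$ approaches its limit exponentially fast, and no faster.

### 1.1 Related work

Clipping is known to bias stochastic gradients [3], and Koloskova et al. [4] found the resulting floor on the gradient norm. Charles and Rush [5] showed that FedAvg [2] can cycle. Neither phenomenon requires the iterates to leave a bounded set. Patel and Berahas [6] make gradient descent diverge, but on losses whose gradient is not globally Lipschitz.

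The closest general results concern gradient methods with bounded bias. Tadić and Doucet [7] use a quantitative Sard theorem on the event that the iterates are bounded. Bolte et al. [8] assume a semialgebraic loss with a bounded near-critical set. We borrow their observation that biased descent cannot climb through a level on which the gradient is large. Analyses of SGD and Langevin dynamics commonly obtain stability from a dissipativity assumption [9, 10]. To our knowledge, no earlier work determines when smoothness and weight decay alone suffice.

Our construction starts from Whitney's function that is nonconstant on an arc of critical points [11], which Hurley [12] applied to perturbed gradient flows. Curves of a similar kind appear in the work of Assouad [13] and Kahane [14]. We use Bates's form of Sard's theorem [15] and the optimal $C^{1,1}$ extension theorem [16, 17]. Controlling the minimum of such an extension is an idea of Drori and Shamir [18]. The exponential drift argument follows Hajek [19], and transport by asymmetric periodic potentials is familiar from physics [20].

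## 2 Preliminaries: federated optimization with co-clipping

There are $M$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1M\sum_iF_i$. Let $\operatorname{clip}_A(y)=\min\{1,A/\|y\|\}\,y$, which is a 1-Lipschitz map. In round $t$, every client starts from $x_0^{t,i}=x^{t-1}$ and takes $\tau$ steps with gradient estimates $g_k^{t,i}$. The server then aggregates:

$$
x_{k+1}^{t,i}=x_k^{t,i}-l_t\operatorname{clip}_A\!\big(g_k^{t,i}+wx_k^{t,i}\big),\qquad
x^t=x^{t-1}+\frac{\lambda_g}M\sum_{i=1}^M\big(x_\tau^{t,i}-x^{t-1}\big).
$$

For $A<\infty$, this is FedNAR with decay sequence $u_t=wl_t$ in the notation of [1]. For $A=\infty$, it is FedAvg with weight decay. The step sizes are deterministic, with $0<l_t\le\bar l$. We write

$$
G=F+\tfrac w2\|\cdot\|^2,\qquad \Lambda=L+w,\qquad \eta_t=\lambda_g\tau l_t,\qquad T_t=\eta_1+\dots+\eta_t .
$$

## 3 A one-dimensional study of weight decay

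We first isolate the force that moves the model. It is present even when the average loss is constant.

Fix $A$, $\tau$ and a set $\mathcal L$ of step sizes. A *ratchet* of speed $b>0$ is a family of smooth periodic functions $\psi_1,\dots,\psi_M$ on $\mathbb R$ with $\sum_i\psi_i=0$ and the following property. For every $s\in\mathbb R$ and $l\in\mathcal L$, the recursions $s_0^i=s$, $s_{k+1}^i=s_k^i-l\operatorname{clip}_A(\psi_i'(s_k^i))$ satisfy

$$
\frac1M\sum_i(s_\tau^i-s)\ge b\tau l .
$$

**Lemma 1.** *Let $\ell,\sigma_g>0$. In each of the following settings there is a ratchet with $|\psi_i''|\le\ell$ and $\frac1M\sum_i(\psi_i')^2\le\sigma_g^2/4$.*

- *(a) Clipping: $A<\infty$, $\tau\ge1$, $\mathcal L=(0,\bar l]$, and $M\ge\max\{8,64A^2/\sigma_g^2\}$.*
- *(b) Local updates: $A=\infty$, $\tau\ge2$, $\mathcal L=\{\bar l\}$, and $M=7$.*

All proofs are in Appendix A.

Suppose that FedNAR is run on ratchet (a) with a constant step size and exponentially shrinking decay. Since $|x^t|=O(t)$, the decay term tends to zero, and the model eventually gains at least $b\eta_t/2$ per round. The linear bound of [1] is therefore attained under that schedule.

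A fixed $w$ stops this ratchet, because $w|x|$ eventually exceeds its bounded force. The rest of the paper asks whether a better arrangement of the losses can avoid this.

## 4 Weight decay and its stability analysis

### 4.1 A general growth bound

We use the three assumptions of [1], together with nonnegativity.

**Assumption 1.** Each $F_i$ is nonnegative and has an $L$-Lipschitz gradient.

**Assumption 2.** Given the past, $g_k^{t,i}$ has mean $\nabla F_i(x_k^{t,i})$ and variance at most $\sigma^2$.

**Assumption 3.** For all $x$, $\frac1M\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2$.

Our upper bounds for FedNAR need no restriction on $\bar l$. Those for FedAvg hold in the *FedAvg regime*, by which we mean $A=\infty$, $\sigma=0$ and $\Lambda\tau\bar l\le\min\{1/4,1/\lambda_g\}$.

**Lemma 2.** *Let $a=\nabla G(x^{t-1})$ and $D_t=G(x^t)-G(x^{t-1})$. If $A<\infty$, then*

$$
\mathbb E[D_t\mid\text{past}]\le-\eta_tA(\|a\|-B),\qquad |D_t|\le\eta_tA(\|a\|+B),
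$$

*where $B=2\sigma+2\sigma_g+A/4+(2+\lambda_g/2)\Lambda A\tau\bar l$. In the FedAvg regime, $D_t\le-\eta_t(8\|a\|^2-\sigma_g^2)/18$.*

Summing over the rounds gives our first result.

**Theorem 1 (Growth).** *Under Assumptions 1–3, if $A<\infty$, then*

$$
\mathbb E F(x^t)+\tfrac w2\,\mathbb E\|x^t\|^2\le G(x^0)+AB\,T_t .
$$

*In the FedAvg regime, the same bound holds with $\sigma_g^2/18$ in place of $AB$.*

### 4.2 Confinement and escape

**Theorem 2 (Confinement).** *Let Assumptions 1–3 hold, and suppose that $d\le2$ or $L/w\le3+3^{-6d}$.*

- *(a) If $\sigma=0$ and $A<\infty$, or in the FedAvg regime, then $\sup_t\|x^t\|<\infty$.*
- *(b) If $A<\infty$ and $\sigma$ is arbitrary, then $\|x^t\|=O(\log t)$ almost surely.*

**Theorem 3 (Escape).** *There are absolute constants $C,c>0$ with the following property. Let $d\ge3$ and $L/w>3+Ce^{-cd}$. Fix any $\sigma_g,\lambda_g,\bar l,R_0>0$ and either setting of Lemma 1. Then there are $C^\infty$ losses satisfying Assumptions 1 and 3, and constants $c_1,C_1>0$, such that with exact gradients*

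$$
\min\big\{\|x^t\|^2,\ F(x^t),\ \|\nabla F(x^t)\|^2\big\}\ge c_1T_t-C_1
$$

*for all $t$, all $\|x^0\|\le R_0$, and all step sizes $l_t\in\mathcal L$.*

Let $\kappa_d$ be the infimum of the ratios $L/w$ at which FedNAR with exact gradients has an unbounded run in $\mathbb R^d$ under Assumptions 1 and 3. Every larger ratio also has such a run, since the losses can be rescaled and $L$ is only an upper bound.

**Corollary 1.** *We have $\kappa_1=\kappa_2=\infty$, and $3+3^{-6d}\le\kappa_d\le3+Ce^{-cd}$ for $d\ge3$. In particular, weight decay bounds the model for all losses in all dimensions if and only if $w\ge L/3$.*

**Discussions.** Theorem 3 matches Theorem 1 in its dependence on $t$. It also matches the bound on the gradient that follows from $\|\nabla F\|^2\le2LF$.

In setting (a), a single instance defeats every schedule with $l_t\le\bar l$ and $\sum_tl_t=\infty$. Decaying $l_t$ and $u_t$ together, for example like $1/\sqrt t$, therefore does not help. There is no conflict with the convergence theorem of [1], which assumes that $u_t$ decays exponentially.

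### 4.3 Understanding the threshold

**Gaps between near-critical values.** We say that $G$ *has gaps* if there are $K>1$ and $c_0\in(0,\frac12]$ with the following property. For every large $r$, some level $y\in[r^2,Kr^2]$ satisfies

$$
\|\nabla G(x)\|\ge c_0r\qquad\text{whenever}\qquad|G(x)-y|\le c_0r^2 .
$$

By Lemma 2, such a level acts as a barrier. Theorem 2 rests on the next lemma.

**Lemma 3.** *Under Assumption 1, $G$ has gaps if $d\le2$ or $L/w\le3+3^{-6d}$.*

If there are no gaps, zooming out produces a function with a whole interval of critical values. In the plane, Sard's theorem forbids this. In higher dimensions, consider a critical point $z$ of the limit with value $y$. Smoothness and nonnegativity give

$$
\frac{w(L+w)}{2L}\|z\|^2\le y\le\frac{L^2-w^2}{4L}\|z\|^2 .
$$

For $z\ne0$, these bounds are compatible only if $w\le L/3$.

**Comparison with gradient clipping.** Suppose that the decay is left outside the clip, so that a local step is $x\mapsto(1-l_tw)x-l_t\operatorname{clip}_A(g)$. If $l_tw\le1$ and $\lambda_g\le1$, the ball of radius $\max\{\|x^0\|,A/w\}$ is invariant for any losses. FedNAR gives up this guarantee.

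A growing model also need not cause stronger clipping, as is suggested in [1]. Along our trajectories $g+wx$ stays bounded while $\|x\|\to\infty$.

## 5 The escaping instances

We build a corridor on which $\nabla G$ is almost zero, and then bend a ratchet along it.

A *staircase of ratio $\Delta$* is an unbounded set $S\subset\mathbb R^d$ with a height function $v:S\to[0,\infty)$ such that, for some $\beta>2$ and $C<\infty$:

- **(S1)** $|v(x)-v(y)|\le\min\{\|x-y\|^2,\ C\|x-y\|^\beta\}$ for all $x,y\in S$.
- **(S2)** $\|x\|^2\le\Delta v(x)+C$ for all $x\in S$.
- **(S3)** Each set $\{v\le h\}$ is connected and can be covered by $C(1+h)$ unit balls.

**Lemma 4.** *There are absolute constants $C,c>0$ such that every $\mathbb R^d$ with $d\ge3$ contains a staircase of ratio at most $1+Ce^{-cd}$.*

**Lemma 5.** *Suppose that $\mathbb R^d$ contains a staircase of ratio $\Delta$, and let $L'>(1+2\Delta)w$. For any $\varepsilon,R>0$ there are a nonnegative $L'$-smooth function $F_0\in C^\infty$ and a self-avoiding nearest-neighbor path $p_0=0,p_1,\dots$ in $R\mathbb Z^d$ such that*

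$$
\|\nabla F_0(x)+wx\|\le\varepsilon\quad\text{if }\min_j\|x-p_j\|\le R,\qquad\text{and}\qquad\sup_j\frac{j}{1+\|p_j\|^2}<\infty .
$$

The model will move along this path at a constant speed. The path needs at most order $r^2$ steps to reach distance $r$, which gives the rate $\sqrt t$.

## 6 Limitation

The losses in Theorem 3 are worst-case constructions, and we do not claim that neural network losses contain such corridors. They have unbounded gradients, as they must, since a Lipschitz loss makes $\|\nabla G\|$ tend to infinity. We have not found the exact value of $\kappa_d$ for any $d\ge3$, nor shown that the logarithm in Theorem 2(b) is necessary. Partial participation and adaptive servers are not treated.

## 7 Conclusion

Weight decay makes the objective coercive, but coercivity does not confine a biased method. For FedNAR and FedAvg, confinement in all dimensions requires exactly $w\ge L/3$. Below this value, arbitrarily small differences between the clients can drive both the model and its loss to infinity.

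## Appendix A. Supplementary proofs

We use two published results.

**Fact 1** [15]. *If a function on $\mathbb R^2$ has a Lipschitz gradient, then its critical values have Lebesgue measure zero.* Adding a dummy variable gives the same statement on $\mathbb R$.

**Fact 2** [17, Proposition 3.2 and Theorem 3.4]. *The values $f$ and gradients $g$ of an $L$-smooth function satisfy*

$$
f(q)\le f(p)+\tfrac12\langle g(p)+g(q),q-p\rangle+\tfrac L4\|p-q\|^2-\tfrac1{4L}\|g(p)-g(q)\|^2 .\tag{1}
$$

*Conversely, let data $(f,g)$ on a set $E$ satisfy (1) for all $p,q\in E$, and put*

$$
U(x)=\inf_{p\in E}\big\{f(p)+\langle g(p),x-p\rangle+\tfrac L2\|x-p\|^2\big\}.
$$

*Then $\operatorname{conv}(U+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ is $L$-smooth and has these values and gradients on $E$. Here $\operatorname{conv}$ denotes the convex envelope.*

We need two consequences. First, the extension is bounded below by $\inf_E(f-\|g\|^2/2L)$, because $U$ is. Second, if $g(p)=-wp$ and $f(p)=y_p-\frac w2\|p\|^2$, then (1) holds for all pairs exactly when

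$$
|y_p-y_q|\le\frac{L^2-w^2}{4L}\|p-q\|^2\qquad\text{for all }p,q\in E.\tag{2}
$$

### A.1 Proof of Lemma 1

**(a)** Choose a smooth $M$-periodic function $\varphi\ge0$ with $\sum_{i=1}^M\varphi(s+i)=1$, such that at most two terms of this sum are nonzero at each $s$. Its mean is $1/M$. For a large number $\Pi$, let $\psi_i$ be the periodic function of mean zero with

$$
\psi_i'(s)=4A\big(\varphi(s/\Pi+i)-1/M\big).
$$

Then $\sum_i\psi_i=0$, $\frac1M\sum_i(\psi_i')^2\le16A^2/M\le\sigma_g^2/4$, and $\psi_i''=O(1/\Pi)$.

At every point, all the derivatives $\psi_i'$ are at least $-A/2$, and one of them is at least $3A/2$. Hence $\sum_i\operatorname{clip}_A(\psi_i')\le-A/2$. The local iterates move by at most $\tau\bar lA$, so the average displacement is at least $\tau l\,(A/(2M)-O(1/\Pi))$. For large $\Pi$, we obtain a ratchet of speed $A/(4M)$.

**(b)** Put $p(s)=\cos s+\cos2s$, and let $\psi_i$ have mean zero and derivative $a\,p(s+2\pi i/7)$. Let $\delta=a\bar l$. For the recursion $s_{k+1}=s_k-\delta p(s_k)$, Taylor expansion gives, uniformly in $s_0$,

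$$
s_\tau-s_0=-\tau\delta p+\binom\tau2\delta^2pp'-\delta^3\Big[\binom\tau3p(p')^2+\frac12\sum_{k<\tau}k^2\,p^2p''\Big]+O(\delta^4).
$$

The coefficients are trigonometric polynomials of degree at most six. Averaging over the seven shifts therefore replaces each by its mean. The means of $p$, $pp'$, $p(p')^2$ and $p^2p''$ are $0$, $0$, $\frac34$ and $-\frac32$. Since $\sum_{k<\tau}k^2-\binom\tau3=\binom{\tau+1}3$, the average displacement is

$$
\tfrac34\binom{\tau+1}3\delta^3+O(\delta^4).
$$

For small $a>0$, this is uniformly positive and the bounds on the derivatives hold. ∎

### A.2 Proof of Lemma 2 and Theorem 1

Let $A<\infty$. We can write $x^t=x^{t-1}-\eta_t\bar g$, where $\bar g$ is the average over $i$ and $k$ of the vectors $\operatorname{clip}_A(a+\xi_k^i)$, and $\xi_k^i=g_k^{t,i}+wx_k^{t,i}-a$.

Split $\xi_k^i$ into noise, heterogeneity, and the change in $\nabla F_i+w\,\mathrm{id}$ between $x^{t-1}$ and $x_k^{t,i}$. This shows that the average of $\|\xi_k^i\|$ has conditional expectation at most $\sigma+\sigma_g+\Lambda\tau\bar lA$.

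Since $\langle y,\operatorname{clip}_Ay\rangle\ge A\|y\|-A^2/4$ for every $y$, we have

$$
\langle a,\operatorname{clip}_A(a+\xi)\rangle\ge A\big(\|a\|-2\|\xi\|-A/4\big).
$$

Smoothness gives $|D_t+\eta_t\langle a,\bar g\rangle|\le\Lambda\eta_t^2A^2/2$, and $\|\bar g\|\le A$. Both claims for $A<\infty$ follow.

Now consider the FedAvg regime. Put $G_i=F_i+\frac w2\|\cdot\|^2$ and $\delta_i=\max_k\|x_k^{t,i}-x^{t-1}\|$. Then

$$
\delta_i\le\tau l_t\big(\|\nabla G_i(x^{t-1})\|+\Lambda\delta_i\big),
$$

so $\Lambda\delta_i\le\frac13\|\nabla G_i(x^{t-1})\|$. Hence $x^t=x^{t-1}-\eta_t(a+e)$ with $\|e\|^2\le(\|a\|^2+\sigma_g^2)/9$. Since $\eta_t\Lambda\le1$, smoothness gives $D_t\le\frac{\eta_t}2(\|e\|^2-\|a\|^2)$, which proves the last claim.

Theorem 1 follows by dropping the terms in $\|a\|$ and summing. ∎

### A.3 Proof of Lemma 3 and Theorem 2

#### A.3.1 Existence of gaps

Suppose that $G$ has no gaps, and put $K=9^{6d}$. Then there are $r_n\to\infty$ with the following property. For every $y\in[1,K]$, some point $z_n$ satisfies

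$$
|r_n^{-2}G(r_nz_n)-y|\le1/n,\qquad r_n^{-1}\|\nabla G(r_nz_n)\|\le1/n .
$$

The functions $r_n^{-2}F(r_n\,\cdot)$ are nonnegative and $L$-smooth, and their values and gradients at $0$ tend to zero. Along a subsequence they converge, with their gradients, locally uniformly to a nonnegative $L$-smooth function $\tilde F$. Put $\tilde G=\tilde F+\frac w2\|\cdot\|^2$.

For each $y$, the points $z_n$ are bounded, since $\frac w2\|z_n\|^2\le K+1$. Thus every $y\in[1,K]$ is the value of $\tilde G$ at a critical point $z_y$. The origin is also critical, with value $0$. For $d\le2$, this contradicts Fact 1.

Now suppose that $L/w\le3+3^{-6d}$. The critical points satisfy (2), which forces $w<L$. Moreover, $\tilde F\ge\|\nabla\tilde F\|^2/2L$ gives $y\ge\frac{w(L+w)}{2L}\|z_y\|^2$.

Put $p_y=\sqrt{(L^2-w^2)/4L}\;z_y$ and $\epsilon=3^{-6d}$. Since $(L-w)/2w\le1+\epsilon$, we obtain

$$
\|p_y-p_{y'}\|^2\ge|y-y'|,\qquad y\le\|p_y\|^2\le(1+\epsilon)y .
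$$

For $y<y'$, these inequalities give $\langle p_y,p_{y'}\rangle\le y+\epsilon y'$.

Let $N=6d$, and let $W$ be the Gram matrix of the unit vectors in the directions $p_{9^j}$, for $0\le j<N$. For $j\ne k$ we have

$$
W_{jk}\le3^{-|j-k|}+\epsilon\,3^{|j-k|}.
$$

The positive entries of each row, including the diagonal, therefore sum to less than $3$. The sum of all entries of a Gram matrix is nonnegative, so $\sum_{j,k}|W_{jk}|<6N$. Finally, $|W_{jk}|\le1$ and $W$ has rank at most $d$. Hence

$$
N^2=(\operatorname{tr}W)^2\le d\sum_{j,k}W_{jk}^2<6dN=N^2,
$$

which is a contradiction. ∎

#### A.3.2 Proof of the confinement theorem

Let $r$ be large, and let $y\in[r^2,Kr^2]$ be a level given by Lemma 3. Call $\{y-c_0r^2\le G\le y\}$ the *band*. For large $r$, we have $G(x^0)<y-c_0r^2$. Put $\bar\eta=\lambda_g\tau\bar l$.

First let $A<\infty$. Since $\|\nabla G\|^2\le2\Lambda G$, Lemma 2 gives a constant $C_2$, independent of $r$, such that for large $r$:

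- $|D_t|\le C_2\eta_tr$ whenever $G(x^{t-1})\le y$;
- $\mathbb E[D_t\mid\text{past}]\le-\eta_tAc_0r/2$ whenever $x^{t-1}$ is in the band.

If $\sigma=0$, then $G$ decreases in the band. A step from below the band cannot pass $y$ once $C_2\bar\eta r\le c_0r^2$. Hence $\{G\le y\}$ is invariant, and this set is bounded. In the FedAvg regime, $D_t<0$ in the band and $D_t\le\bar\eta\sigma_g^2/18$ everywhere, so the same conclusion holds. This proves (a).

For (b), choose $\theta>0$ with $\theta C_2\bar\eta\le1$ and $\theta C_2^2\bar\eta\le Ac_0/2$. Put $Z_t=\exp(\theta(G(x^t)-y)/r)$.

If $x^{t-1}$ is in the band, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E[Z_t\mid\text{past}]\le Z_{t-1}$. If $x^{t-1}$ is below the band, then $Z_t\le e^{1-\theta c_0r}$. Stopping at the first time that $G$ exceeds $y$, we get

$$
\mathbb P\Big(\max_{t'\le t}G(x^{t'})>y\Big)\le(t+1)\,e^{1-\theta c_0r}.
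$$

Take $r=3\log t/(\theta c_0)$. By the Borel–Cantelli lemma, $G(x^t)=O(\log^2t)$ almost surely. ∎

### A.4 Proof of Lemma 4

#### A.4.1 A staircase in three dimensions

We use Whitney's construction with two different scaling ratios. A cube of *level* $m\in\mathbb Z$ has side $r_m$, where $r_m=8^{m/2}$ for $m\ge0$ and $r_m=(5/2)^m$ for $m\le0$. With $\beta=\log8/\log(5/2)>2$, we have

$$
8^m=\min\{r_m^2,r_m^\beta\}.
$$

The *entry* and *exit* of a cube are the centers of its left and right faces. A cube of level $m$ has eight ordered *children* of level $m-1$, concentric with its octants. Since $r_{m-1}<r_m/2$, the children are disjoint and lie in its interior.

Choose nine disjoint polygonal *links*. The first joins the entry of the cube to the entry of child 1. The next seven join the exit of each child to the entry of the next child. The last joins the exit of child 8 to the exit of the cube. Apart from their endpoints, the links lie in the interior of the cube and avoid the children. Such links exist in $\mathbb R^3$ by general position. We fix one template for each of the two ratios $r_{m-1}/r_m$.

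Iterating inside a cube of level $m$ gives an arc from its entry to its exit. Let $v$ be constant on each link and increase by $8^{m'}$ across each cube of level $m'$. This defines a continuous nondecreasing function along the arc.

Take cubes $Q_0\subset Q_1\subset\cdots$, where $Q_m$ has level $m$ and first child $Q_{m-1}$. Place the entry of $Q_0$ at the origin, with $v(0)=0$. Let $S$ be the union of the arcs from the origin to the exits of the $Q_m$.

*Property (S1).* Let $x\ne y$ lie in $S$, and let $m$ be the level of the smallest cube containing both. Then $|v(x)-v(y)|\le8^m$. We claim that either $v(x)=v(y)$ or $\|x-y\|\ge cr_m$.

Call the links and children of a cube its *pieces*. The two points do not lie in the same child. If they lie on the same link, their heights agree. If they lie in disjoint pieces, they are at distance at least $cr_m$.

In the remaining case, $x$ lies on a link and $y$ lies in a child that touches it. If $y$ is on the link of that child which continues from the point of contact, the heights agree. Otherwise $y$ lies in a piece of the child that is disjoint from the link containing $x$, and again $\|x-y\|\ge cr_m$. The constant $c$ is uniform, because only finitely many configurations of two generations occur up to similarity.

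Thus $|v(x)-v(y)|\le C\min\{\|x-y\|^2,\|x-y\|^\beta\}$.

*Property (S2).* If $x\in S\cap(Q_m\setminus Q_{m-1})$ with $m\ge1$, then $\|x\|^2\le3\cdot8^m\le24v(x)$. On $Q_0$, we have $\|x\|^2\le3$.

*Property (S3).* Sublevel sets of $v$ are subarcs, and $\{v\le h\}\subset Q_m$ when $8^m>h$. The number $N_m$ of unit balls needed to cover the arc of a cube of level $m\ge1$ satisfies $N_m\le8N_{m-1}+C8^{m/2}$. Hence $N_m=O(8^m)$.

After dividing $v$ by a constant, we have a staircase of finite ratio in $\mathbb R^3$.

#### A.4.2 Reducing the ratio

For an integer $n\ge4$, define a Lipschitz curve of unit vectors in $\mathbb R^n$ by

$$
\Phi_n(j+a)=\cos(\pi a/2)\,e_j+\sin(\pi a/2)\,e_{j+1},\qquad j\in\mathbb Z,\ a\in[0,1],
$$

with indices taken modulo $n$. Its inner products are nonnegative, and

$$
\langle\Phi_n(a),\Phi_n(a')\rangle\le\big(1-|a-a'|^2/4\big)_+\qquad\text{if }|a-a'|\le n/2.\tag{3}
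$$

Indeed, if $a$ and $a'$ lie in the same or adjacent unit intervals, the inner product is at most $\cos(\pi|a-a'|/4)\le1-|a-a'|^2/4$. Otherwise it is zero.

For a point $y$ of the three-dimensional staircase, put $r=\sqrt{1+v(y)}$ and $z=y/r$. By (S2), $\|z\|\le H$ for an absolute constant $H\ge1$. Let $J=8H^2$ and $m=\lceil4JH\rceil$, and define

$$
X(y)=r\,\Phi_n(J\log r)\otimes\Phi_m(Jz_1)\otimes\Phi_m(Jz_2)\otimes\Phi_m(Jz_3)\in\mathbb R^{nm^3}.
$$

Then $\|X(y)\|^2=1+v(y)$.

Consider two points $y,y'$ with $r\le r'$. Let $\delta=1-r/r'$, and let $\omega$ be the cosine of the angle between their images $X$ and $X'$. It is a product of four inner products in $[0,1]$, and

$$
\|X-X'\|^2=(r'-r)^2+2rr'(1-\omega).\tag{4}
$$

If $\omega\le1-\delta$, then (4) is at least $r'^2-r^2=|v(y)-v(y')|$. We distinguish three cases.

1. Suppose that $\delta\le1/(4H^2)$. By (S1), $\|y-y'\|\ge r'\sqrt\delta$. The identity $r'(z-z')=y-y'+(r'-r)z$ gives $\|z-z'\|\ge\sqrt\delta-H\delta\ge\sqrt\delta/2$. Applying (3) to the largest coordinate of $z-z'$ gives $\omega\le(1-J^2\delta/48)_+\le1-\delta$.
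2. Suppose that $\delta>1/(4H^2)$ and $J\log(r'/r)\le n/2$. Then $J\log(r'/r)\ge J\delta\ge2$, so $\omega=0$ by (3).
3. Otherwise $r/r'\le q:=e^{-n/(2J)}$, and (4) is at least $(r'-r)^2\ge\frac{1-q}{1+q}(r'^2-r^2)$.

Give $X(y)$ the height $\frac{1-q}{1+q}v(y)$. Then the quadratic bound in (S1) holds, and (S2) holds with ratio $\frac{1+q}{1-q}$.

The remaining properties carry over because $X$ is bi-Lipschitz. For the upper bound, $r$ is a 1-Lipschitz function of $y$ by (S1), and the formula for $X$ is Lipschitz in $(r,y)$ on the convex set $\{r\ge1,\ \|y\|\le Hr\}$. For the lower bound, (3) and $\|z-z'\|\le2H$ give $1-\omega\ge c\|z-z'\|^2$. Now combine (4) with $y-y'=r(z-z')-(r'-r)z'$.

For $d\ge4m^3$, take $n=\lfloor d/m^3\rfloor$. For smaller $d\ge3$, use the three-dimensional staircase and enlarge $C$. ∎

### A.5 Proof of Lemma 5

Choose $\gamma>1$ and $\Delta'>\Delta$ with $\gamma\Delta'\le(L'-w)/2w$. Translate the staircase so that $0\in S$. Then replace $S$ by $NS$ and $v$ by $N^2v(\cdot/N)$, for a large $N$ to be chosen.

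The quadratic bound in (S1) is unchanged, and the second bound becomes $CN^{2-\beta}\|x-y\|^\beta$. Property (S3) holds with a new constant. Property (S2) holds with any ratio larger than $\Delta$ and a new additive constant.

**The function.** Put $\delta=\varepsilon/((L'+w)(\sqrt d+1))$ and $R_1=(\sqrt d+1)R+\delta\sqrt d$. Let $E$ consist of the points of $\delta\mathbb Z^d$ that lie within $R_1$ of some point of $S$. For each $p\in E$, let $v_p$ be the height of one such point.

We claim that $|v_p-v_q|\le\gamma\|p-q\|^2$ on $E$. Put $R_2=2R_1/(\sqrt\gamma-1)$. If $\|p-q\|\ge R_2$, then

$$
|v_p-v_q|\le(\|p-q\|+2R_1)^2\le\gamma\|p-q\|^2 .
$$

If $0<\|p-q\|<R_2$, then for large $N$,

$$
|v_p-v_q|\le CN^{2-\beta}(R_2+2R_1)^\beta\le\delta^2\le\|p-q\|^2 .
$$

This proves the claim. We also have $\|p\|^2\le\Delta'v_p+C'$ on $E$.

Let $\theta=(L'^2-w^2)/(4L'\gamma)$, and prescribe $f(p)=\theta v_p-\frac w2\|p\|^2$ and $g(p)=-wp$. These data satisfy (2) with $L'$ in place of $L$. Moreover,

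$$
f(p)-\frac{\|g(p)\|^2}{2L'}=\theta v_p-\frac{w(L'+w)}{2L'}\|p\|^2\ge\theta\Big(v_p-\frac{\|p\|^2}{\Delta'}\Big)\ge-\frac{\theta C'}{\Delta'}.
$$

Fact 2 therefore gives an $L'$-smooth extension that is bounded below. Add a constant to make it nonnegative, and convolve it with a smooth probability density supported in the ball of radius $\delta$. Call the result $F_0$.

The convolution changes the gradient by at most $L'\delta$. Every point within $(\sqrt d+1)R$ of $S$ is within $\delta\sqrt d$ of $E$. Hence $\|\nabla F_0(x)+wx\|\le\varepsilon$ at all such points.

**The path.** Consider the graph formed by the vertices and edges of the closed cells of $R\mathbb Z^d$ that meet $S$. It is infinite, connected and locally finite. By König's lemma, it contains a ray $p_0=0,p_1,\dots$ in which $p_j$ has graph distance $j$ from $0$. Each $p_j$ shares a cell with a point $y_j\in S$, so the gradient bound holds within $R$ of the ray.

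By (S1), the set $\{v\le v(0)+\|y_j\|^2\}$ contains both $0$ and $y_j$. By (S3), it is connected and meets $O(1+\|y_j\|^2)$ cells. The edges of these cells connect $0$ to $p_j$. Therefore $j=O(1+\|p_j\|^2)$. ∎

### A.6 Proof of Theorem 3

By Lemma 4, with $C$ doubled, we can choose a staircase and a number $L'$ with $(1+2\Delta)w<L'<L$. Take a ratchet of speed $b$ from Lemma 1, with $\ell=(L-L')/2$. Put $\Psi=1+\max_i\|\psi_i'\|_\infty$.

We choose the remaining parameters in this order:

1. a large radius $\rho\ge\max\{R_0,\ 4(1+\lambda_g)\tau\bar l\,\Psi\}$;
2. a small number $\alpha>0$;
3. numbers $\varepsilon$ and $R$ for which $\varepsilon'=\varepsilon+1/R$ is much smaller than $\alpha$.

Let $F_0$ and $(p_j)$ be given by Lemma 5.

#### A.6.1 The client losses

Join the points $p_j$ by segments, and extend the first segment backward by $R/4$. Round every corner within distance $R/4$ of its vertex, using a fixed smooth arc scaled by $R$. This gives a smooth embedded curve $\Gamma$, which we parametrize by arc length with $\Gamma(0)=0$.

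Only finitely many local shapes occur. Hence the normal coordinates

$$
x=\Gamma(s(x))+\nu(x),\qquad\nu(x)\perp\Gamma'(s(x)),
$$

are smooth on a tube of radius proportional to $R$. By scaling, the second derivatives of $s$ and $\nu$ are $O(1/R)$, uniformly over all paths. On the curve, $\nabla s=\Gamma'$ and $D\nu=I-\Gamma'\Gamma'^{\top}$. Throughout the tube, $\nabla(\frac12\|\nu\|^2)=\nu$.

Let $\mathcal C_k=\{\|\nu\|\le k\rho,\ s\ge-k\rho\}$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\mathcal C_2$ and is supported in $\mathcal C_3$, with $\nabla\chi=O(1/\rho)$ and $\nabla^2\chi=O(1/\rho^2)$. Define

$$
F_i=F_0+\chi\cdot\Big(\psi_i(s)+\frac\alpha2\|\nu\|^2\Big)+\max_j\|\psi_j\|_\infty .
$$

These functions are smooth and nonnegative.

The Hessian of $F_i-F_0$ has norm at most $\ell+O(1/\rho+\alpha+\rho/R)$. Since $\sum_i\psi_i=0$, we also have $F_i-F=\chi\,\psi_i(s)$. The root mean square of the gradients of these differences is at most $\sigma_g/2+O(1/\rho+\rho/R)$. The constants in both estimates do not depend on $\rho$, $\alpha$ or $R$. Assumptions 1 and 3 therefore hold for our order of choices.

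#### A.6.2 One round in the corridor

From now on, implied constants may depend on $\rho$, but not on $\alpha$, $\varepsilon$, $R$, the step size or the current point.

Let a round with step size $l$ start at $x\in\mathcal C_1$ and end at $x^+$. Put $\eta=\lambda_g\tau l$, $\mathbf t=\Gamma'(s(x))$ and $P=I-\mathbf t\mathbf t^\top$. The ball of radius $\rho/2$ about $x$ lies in $\mathcal C_2$. On this ball,

$$
\nabla s=\mathbf t+O(1/R),\qquad D\nu=P+O(1/R),\tag{5}
$$

$$
\nabla F_i+w\,\mathrm{id}=\psi_i'(s)\,\mathbf t+\alpha\nu+O(\varepsilon').\tag{6}
$$

The vector in (6) has norm at most $\Psi$. By the choice of $\rho$, all local iterates $x_k^i$ and the point $x^+$ lie within $\rho/4$ of $x$.

*Progress along the curve.* Since clipping is 1-Lipschitz, (5) and (6) give

$$
s(x_{k+1}^i)=s(x_k^i)-l\operatorname{clip}_A\!\big(\psi_i'(s(x_k^i))\big)+O\big(l(\alpha+\varepsilon')\big).
$$

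One step of the scalar recursion is $(1+lL)$-Lipschitz. Hence $s(x_\tau^i)$ differs from the corresponding ratchet iterate by $O(\tau l(\alpha+\varepsilon'))$. Using (5) again for the aggregation,

$$
s(x^+)-s(x)=\frac{\lambda_g}M\sum_i\big(s(x_\tau^i)-s(x)\big)+O(\eta/R)\ge\eta\big(b-O(\alpha+\varepsilon')\big)\ge\frac{b\eta}2 .
$$

*Staying near the curve.* Clipping multiplies the vector in (6) by a factor in $[\underline c,1]$, where $\underline c=\min\{1,A/\Psi\}$. Let $\bar c$ be the average of these factors over all clients and local steps. We have $P\mathbf t=0$, $P\nu(x)=\nu(x)$ and $\|\nu(x_k^i)-\nu(x)\|\le\rho/2$. Therefore

$$
\nu(x^+)=(1-\eta\alpha\bar c)\,\nu(x)-\eta\alpha\bar c\,\xi+O(\eta\varepsilon'),\qquad\|\xi\|\le\rho/2 .
$$

We may assume that $\eta\alpha\le1$. Then

$$
\|\nu(x^+)\|\le\rho-\eta\big(\alpha\underline c\,\rho/2-O(\varepsilon')\big)\le\rho .
$$

#### A.6.3 Conclusion of the proof

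The set $\mathcal C_1$ contains the ball of radius $R_0$ about the origin, and we have shown that it is invariant. Hence $s(x^t)\ge bT_t/2-\rho$ for all $t$.

All parameters are now fixed. The point $x^t$ lies within a bounded distance of a vertex $p_j$ whose index is at least a positive constant times $s(x^t)$, up to an additive constant. Lemma 5 then gives $\|x^t\|^2\ge c_1T_t-C_1$.

By (6), $\|\nabla F(x^t)+wx^t\|\le\Psi$. The same lower bound, with new constants, therefore holds for $\|\nabla F(x^t)\|^2$. It holds for $F(x^t)$ as well, because $F\ge\|\nabla F\|^2/2L$. ∎

Corollary 1 follows from Theorem 2(a) and from Theorem 3 in setting (a) with a constant step size.
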